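\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}

\newcommand{\smul}{\mathrm{SMul}_{n-1}^n}
\newcommand{\Bpi}{\mathcal{B}_{\pi}}

\begin{document}

\title{A short proof of the matching exponent for the OBDD-width\\ of a special integer multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\smul$ be the middle bit of the product of two $n$-bit numbers, set to $0$ unless the multiplier has exactly two ones. Qin related its OBDD-width to a combinatorial exponent $s_*(n)$. We give a short proof that the minimum width, measured by the number of subfunctions at a cut, lies between $2^{s_*(n)}$ and $n^3 2^{s_*(n)}$. For a fixed multiplier the upper bound improves to $2n\,2^{s_*(n)}$.

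The lower bound is the one Qin states. For the whole function, our upper bound is weaker than Qin's stated bounds $O(2^{s_*(n)})$ and $8n\,2^{s_*(n)}$, which we neither prove nor refute. We show that the lemma from which they were derived is false. We also show that the factor $n^3$ is best possible, up to a constant, in a bound that holds for every ordering reading the multiplier first, in terms of that ordering's own exponent.
\end{abstract}

\section{Introduction}

An \emph{ordered binary decision diagram} (OBDD) is a rooted acyclic graph that evaluates a Boolean function by testing variables in a fixed order $\pi$. An internal node tests one variable and has a successor for each outcome, and the sinks carry the outputs $0$ and $1$. For given $f$ and $\pi$ there is a unique \emph{reduced} OBDD $\Bpi(f)$, and its nodes compute pairwise distinct functions \cite{Bryant86}. Its \emph{size} $|\Bpi(f)|$ is its number of nodes. The \emph{width} $W_\pi(f)$ is the largest number of different functions that arise by assigning the variables in one initial segment of $\pi$.

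For the middle bit of $n$-bit multiplication, Bryant \cite{Bryant91} proved that every ordering requires size $2^{n/8}$. Woelfel \cite{Woelfel} raised this to $\Omega(2^{n/2})$ and gave an upper bound of $O(2^{4n/3})$, which Amano and Maruoka \cite{AM} lowered to $O(2^{6n/5})$. Qin \cite{Qin} asked for a \emph{matching exponent}, an explicit function $s(n)=\Omega(n)$ such that the minimum size lies between $2^{s(n)}$ and $\mathrm{poly}(n)\,2^{s(n)}$. Qin proposed such an exponent $s_*(n)$ for the function $\smul$, in which the multiplier has exactly two ones.

This paper gives a short proof that $s_*(n)$ is a matching exponent for $\smul$. Every ordering $\pi$ has an exponent $s(\pi)$ (Definition~\ref{def.split}), and $s_*(n)=\min_\pi s(\pi)$. For $n\ge2$ we prove
\begin{align}
W_\pi(\smul)&\ge 2^{s(\pi)} &&\text{for every $\pi$,}\label{eq.lower}\\
W_\pi(f)&\le 2n\,2^{s(\pi)} &&\text{for every $\pi$, if $f$ is $\smul$ with the multiplier fixed,}\label{eq.fixed}\\
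W_\pi(\smul)&\le n^3\,2^{s(\pi)} &&\text{for every $\pi$ that reads the multiplier first.}\label{eq.upper}
\end{align}
The lower bound comes from one congruence. The upper bounds come from the fact that a carry is a threshold function, so that its subfunctions are nested. We never construct representatives of the subfunctions, and we need neither of the case analyses in \cite{Qin}, the only earlier treatment known to us.

\paragraph{Where we fall short of the statements in \cite{Qin}.}
Inequality (\ref{eq.lower}) gives \cite[Theorem~3.3]{Qin} in full. However, \cite[Theorem~3.5]{Qin} states the upper bound $8n\,2^{s_*(n)}$ for the whole function, and the abstract of that paper states $\Theta(2^{s_*(n)})$. We obtain the first of these only for a fixed multiplier, and we do not obtain the second.

The argument in \cite{Qin} does not establish them either. It treats one multiplier and does not sum over the $\binom n2$ possibilities, and its estimate for one multiplier is false. Moreover, it is presented for an arbitrary ordering that reads the multiplier first. In that generality, (\ref{eq.fixed}) and (\ref{eq.upper}) are optimal up to constant factors (Theorem~\ref{thm.sharp}). Whether the stronger bounds hold for a specially chosen ordering remains open. There is also a difference between counting nodes and counting edges at a cut. We explain it in Section~\ref{sec.pre} and give bounds for both.

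\paragraph{Sources of the ideas.}
Multipliers with two ones, fooling sets of carry-propagating inputs, and the averaging in Section~\ref{sec.s} go back to Bryant \cite{Bryant91}. The exponent and the alternating inputs in Lemma~\ref{lem.lower} are Qin's. We separate those inputs by a modular form of a partial-sum argument for threshold functions; see Ab\'io et al.\ \cite[Lemma~9]{Abio}, who use it to reprove a result of Hosaka et al.\ \cite{Hosaka}. The nesting of subfunctions of a threshold function is well known, and Lemma~\ref{lem.threshold} is the textbook fooling-set argument for the greater-than function (see \cite{KN}). We apply it to the usual carry-lookahead formula.

\section{Preliminaries}\label{sec.pre}

Throughout, $n\ge2$, bit positions are numbered from $0$, and $[u,v)$ is the set of integers $i$ with $u\le i<v$.

\begin{defi}
Let $(L,R)$ partition the variables of $f$. Assignments $l$ to $L$ and $r$ to $R$ combine into an input $l\cdot r$. The \emph{subfunction} of $l$ is the map $r\mapsto f(l\cdot r)$, and $N(f;L)$ is the number of distinct subfunctions. The partition is a \emph{cut} of $\pi$ if $L$ is a proper initial segment of $\pi$. Thus $W_\pi(f)$ is the maximum of $N(f;L)$ over the cuts of $\pi$.
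\end{defi}

The fooling sets and path sets of \cite{Qin} estimate exactly this number $N(f;L)$. Definition~2.1 of that paper instead counts the edges of $\Bpi(f)$ that cross the cut, but the proof of its Lemma~2.1 identifies these edges with their endpoints. The two counts can differ: just before the last variable, $x_0\vee\dots\vee x_k$ has two subfunctions and $k+1$ crossing edges. The following standard lemma converts between the measures.

\begin{lem}\label{lem.size}
If $f$ has $v$ variables, then $W_\pi(f)\le|\Bpi(f)|\le vW_\pi(f)+2$. A cut with $N(f;L)\ge2$ is crossed by at least $N(f;L)$ and at most $2vW_\pi(f)$ edges.
\end{lem}

\begin{proof}
Follow $l$ from the root to the first node that does not test a variable of $L$. This node computes the subfunction of $l$, so exactly $N(f;L)$ nodes arise in this way. If there are at least two, each is entered by a crossing edge. They include all nodes that test the first variable of $R$. Hence $\Bpi(f)$ has at most $vW_\pi(f)$ internal nodes, each with two outgoing edges.
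\end{proof}

A \emph{rectangle} for $(L,R)$ is a set of inputs of the form $\{l\cdot r: l\in A,\ r\in B\}$. A \emph{threshold function} is the indicator of a linear inequality $\sum_i\lambda_ix_i\ge\theta$.

\begin{lem}\label{lem.threshold}
If $c$ is a threshold function and $c^{-1}(1)$ is a union of $K$ rectangles for $(L,R)$, then $N(c;L)\le K+1$.
\end{lem}

\begin{proof}
The set $C_l=\{r:c(l\cdot r)=1\}$ grows with the contribution of $l$ to the linear form. So the distinct sets form a chain $C_{l_0}\subsetneq\dots\subsetneq C_{l_k}$, where $k=N(c;L)-1$. Choose $r_t\in C_{l_t}\setminus C_{l_{t-1}}$ for $1\le t\le k$. Then $c(l_t\cdot r_t)=1$, while $c(l_u\cdot r_t)=0$ for $u<t$. Hence none of the $K$ rectangles contains two of the inputs $l_t\cdot r_t$, and $k\le K$.
\end{proof}

\section{Upper and lower bound analysis}

\begin{defi}
Let $X=\sum_{i=0}^{n-1}x_i2^i$ and $Y=\sum_{i=0}^{n-1}y_i2^i$. The value $\smul(x,y)$ is bit $n-1$ of $XY$ when exactly two of the $y_i$ equal $1$, and it is $0$ for all other $y$. For $0\le a<b<n$, let $f_{a,b}(x)$ be its restriction to $Y=2^{n-1-a}+2^{n-1-b}$, and write $h=b-a$.
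\end{defi}

Since $XY=2^{n-1-b}(X+2^hX)$, the value $f_{a,b}(x)$ is bit $b$ of $X+2^hX$, which is bit $a$ of $\lfloor X/2^h\rfloor+X$. Therefore
\begin{equation}\label{eq.T}
f_{a,b}(x)=\text{bit $a$ of } T(x),\qquad T(x)=\sum_{i=0}^{a}(x_i+x_{i+h})\,2^i .
\end{equation}
We call the pair $(x_i,x_{i+h})$ \emph{column} $i$ of this addition. In partitions we identify $x_i$ with its index $i$.

\begin{defi}\label{def.split}
Given $a<b$, a \emph{class} is a residue class modulo $h$ within $\{0,\dots,b\}$. For a partition $(L,R)$ of the $x$-variables, a class is \emph{split} if it meets both $L$ and $R$. Let $\sigma(L;a,b)$ be the number of split classes, and put
\[
s(\pi)=\max_{L}\ \max_{a<b}\ \sigma(L;a,b),\qquad s_*(n)=\min_\pi s(\pi),
\]
where $L$ ranges over the cuts of the order that $\pi$ induces on the $x$-variables.
\end{defi}

A class is split exactly when two consecutive members lie on different sides. So $\sigma(L;a,b)$ is the number $|\mathrm{Split}(L,R;a,b)|$ of \cite{Qin}, and $s_*(n)$ is the same function as there. In the next two lemmas, $a<b$ and the partition $(L,R)$ are arbitrary, and $\sigma=\sigma(L;a,b)$.

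\subsection{A lower bound}

\begin{lem}\label{lem.lower}
$N(f_{a,b};L)\ge2^{\sigma}$.
\end{lem}

\begin{proof}
Put $M=2^{a+1}$, and call $x$ \emph{alternating} if $x_i\ne x_{i+h}$ for $0\le i\le a$. An alternating input has $T(x)=M-1$, and so $f_{a,b}(x)=1$. For any other input, $T(x)$ has a zero bit at the lowest column with equal entries. Thus $x$ is alternating if and only if $T(x)\equiv-1\pmod M$.

Each class has two alternating patterns, which are complementary. Varying the patterns on the split classes, with everything else fixed, gives $2^\sigma$ alternating inputs. Let $l\cdot r$ and $l'\cdot r'$ be two of them. The input $l'\cdot r$ mixes the two patterns on some split class, so it is not alternating. Hence
\[
d=T(l'\cdot r)-T(l\cdot r)\not\equiv0\pmod M .
\]
As $T$ is linear, $d$ does not depend on $r$, and exchanging the two inputs replaces $d$ by $-d$. We may therefore assume that $d\bmod M\in\{1,\dots,M/2\}$. Then $T(l'\cdot r)\equiv d-1$ has its residue in $[0,M/2)$, so $f_{a,b}(l'\cdot r)=0$. Since $f_{a,b}(l\cdot r)=1$, the subfunctions of $l$ and $l'$ differ.
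\end{proof}

\begin{thm}\label{thm.lower}
Every ordering $\pi$ of the $2n$ variables has a cut, immediately before an $x$-variable, at which $\smul$ has at least $2^{s(\pi)}\ge2^{s_*(n)}$ subfunctions.
\end{thm}

\begin{proof}
Take $L,a,b$ attaining $s(\pi)$, and cut $\pi$ before the first $x$-variable outside $L$. Fixing the $y$-variables on both sides of the cut cannot increase the number of subfunctions. Fix them so as to obtain $f_{a,b}$, and apply Lemma~\ref{lem.lower}.
\end{proof}

\subsection{An upper bound}

\begin{lem}\label{lem.upper}
$N(f_{a,b};L)\le2(a2^{\sigma}+1)\le2n\,2^\sigma$.
\end{lem}

\begin{proof}
By (\ref{eq.T}), $f_{a,b}=x_a\oplus x_b\oplus c$, where the carry $c$ is the threshold function given by $\sum_{i<a}(x_i+x_{i+h})2^i\ge2^a$. The subfunction of $l$ for $f_{a,b}$ is determined by its subfunction for $c$ and its one-bit contribution to $x_a\oplus x_b$. So $N(f_{a,b};L)\le2N(c;L)$. By Lemma~\ref{lem.threshold}, it remains to write $c^{-1}(1)$ as a union of at most $a2^\sigma$ rectangles.

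We have $c=1$ exactly when some column $j\in[0,a)$ generates a carry and the columns between $j$ and $a$ propagate it:
\[
x_j=x_{j+h}=1,\qquad x_i\ne x_{i+h}\quad(j<i<a).
\]
Fix $j$. Each of these conditions lies within one class. The conditions in a class link a run of consecutive members, and the value of the first member determines the others. So they have at most two solutions in the variables they mention. Choose one solution for every split class, in at most $2^\sigma$ ways. The chosen values are conditions on single variables, and every condition in an unsplit class concerns only $L$ or only $R$. Each choice therefore defines a rectangle. Over all $j$ and all choices, these rectangles have union $c^{-1}(1)$.
\end{proof}

\begin{thm}\label{thm.upper}
For every ordering $\pi$ and all $a<b$, we have $W_\pi(f_{a,b})\le2n\,2^{s(\pi)}$. If $\pi$ reads all $y$-variables first, then $W_\pi(\smul)\le n^32^{s(\pi)}$.
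\end{thm}

\begin{proof}
The first statement follows from Lemma~\ref{lem.upper}. For the second, consider a cut after all of $y$ has been read. Every subfunction is then zero or a subfunction of some $f_{a,b}$, so there are at most $1+\binom n2\,2n\,2^{s(\pi)}\le n^32^{s(\pi)}$ of them. At an earlier cut, every assignment with more than two ones gives the zero function, so there are at most $\binom n2+n+2\le n^3$ subfunctions.
\end{proof}

We now read $y$ first and order $x$ so as to attain $s_*(n)$. Together with Theorem~\ref{thm.lower} and Lemma~\ref{lem.size}, this gives the main result.

\begin{cor}\label{cor.main}
For every $n\ge2$,
\[
2^{s_*(n)}\le\min_\pi W_\pi(\smul)\le n^32^{s_*(n)},\qquad
2^{s_*(n)}\le\min_\pi|\Bpi(\smul)|\le2n^42^{s_*(n)}+2 .
\]
If width is measured by crossing edges, its minimum lies between $2^{s_*(n)}$ and $4n^42^{s_*(n)}$.
\end{cor}

Neither polynomial factor in Theorem~\ref{thm.upper} can be lowered by more than a constant. The proof of this is in Appendix~\ref{app.sharp}, and nothing above depends on it.

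\begin{thm}\label{thm.sharp}
If $20$ divides $n$, there is an ordering $\pi$ that reads all $y$-variables first, has $s(\pi)=2n/5$, and satisfies
\[
\max_{a<b}W_\pi(f_{a,b})\ge\frac{n}{40}\,2^{s(\pi)},\qquad
W_\pi(\smul)\ge\frac{n^3}{16000}\,2^{s(\pi)} .
\]
\end{thm}

Claim~4 and Lemma~3.4 of \cite{Qin} together assert that $N(f_{a,b};L)\le8\cdot2^{\sigma(L;a,b)}$ for every partition. For $n\ge360$, the first inequality contradicts this, and the second gives $W_\pi(\smul)>8n\,2^{s(\pi)}$. We do not claim that this ordering attains $s_*(n)$, so the example does not refute the statement of \cite[Theorem~3.5]{Qin}.

\section{Analysis of $s_*(n)$}\label{sec.s}

A matching exponent must also grow linearly. For completeness we prove the bounds of \cite[Lemma~4.3]{Qin} directly, by Bryant's averaging argument.

\begin{lem}
For every $n\ge2$, we have $n/8\le s_*(n)\le n/2$.
\end{lem}

\begin{proof}
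The upper bound holds because $\sigma(L;a,b)\le\min(|L|,|R|)$.

For the lower bound, let $A=[0,\lfloor n/2\rfloor)$ and $B=[\lfloor n/2\rfloor,n)$. Given an ordering, take the first cut at which one of the fractions $\alpha=|L\cap A|/|A|$ and $\beta=|L\cap B|/|B|$ is at least $1/2$. The other is then less than $1/2$. The number of pairs $(i,j)\in A\times B$ separated by the cut is
\[
|A||B|\Bigl(\tfrac12-2\bigl(\alpha-\tfrac12\bigr)\bigl(\beta-\tfrac12\bigr)\Bigr)\ge\frac{|A||B|}2\ge\frac{n^2-1}8 .
\]
At least $(n+1)/8$ of these pairs have the same difference $h=j-i\in[1,n)$. They lie in different classes modulo $h$, because a class passes from $A$ to $B$ only once. Hence $\sigma(L;n-1-h,n-1)\ge(n+1)/8$.
\end{proof}

\section{Conclusion}

Two short counts of subfunctions show that the minimum OBDD-width and OBDD-size of $\smul$ are both $2^{s_*(n)+O(\log n)}$. Thus $s_*(n)$ is a matching exponent for this function. For arbitrary orderings that read the multiplier first, the factor $n^3$ in our width bound has the right order.

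We have not decided whether some ordering achieves width $8n\,2^{s_*(n)}$ or $O(2^{s_*(n)})$. By Theorem~\ref{thm.sharp}, a proof for an ordering that reads the multiplier first would have to use some special property of that ordering.

\appendix

\section{Proof of Theorem~\ref{thm.sharp}}\label{app.sharp}

Write $n=10m$ with $m$ even. Let $I=[4m,8m)$, and let $J$ be the set of even numbers in $[0,m)$. The ordering $\pi$ reads $y$, then $I$, then $J$, then the rest of $[0,2m)$, and finally the remaining $4m$ variables.

\paragraph{The exponent.}
A split class has its least member in $\{0,\dots,a\}$, and $a+1\le n-h$. Hence $\sigma(L;a,b)\le\min(|L|,|R|,h,n-h)$. So $\sigma>4m$ would require $4m<h<6m$ and $L\subseteq I\cup[0,2m)$. But then $i+h\in I$ for every $i\in[0,2m)$, so at most $|I|=4m$ classes meet $L$. The value $4m$ is attained by $L=I$, $h=4m$, $b=8m-1$. Thus $s(\pi)=4m$.

\paragraph{A family of subfunctions.}
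Cut $\pi$ after $J$, so that the $x$-variables read are $L=I\cup J$. Choose $h,b,t,w$ with
\[
h\ge4m,\qquad m+2h\le b<10m,\qquad t\in J,\qquad w\in\{0,1\}^I,\quad w_{t+h}\ne w_{t+h+1}.
\]
These constraints give $h<9m/2$, $t+1<m$ and $m+h\le a<6m$, where $a=b-h$. Assign $y$ according to $(a,b)$, and set
\[
x_p=w_p\quad(p\in I),\qquad x_t=w_{t+h},\qquad x_i=1-w_{i+h}\quad(i\in J\setminus\{t\}).
\]
Let $g$ be the resulting subfunction. We show that $g$ determines $b,t,h,w$. Every variable of $R$ occurs in at most one column, since its index is either less than $4m\le h$ or at least $8m>a$.

\emph{Recovering $b$.} We have $b\in R$, and by (\ref{eq.T}) it is the largest index on which $g$ depends.

\emph{Recovering $t$.} Both entries of column $t$ equal $w_{t+h}$, so the carry out of that column is $w_{t+h}$. Hence $g$ depends on no index below $t+1$. Column $t+1$ contains the unread variable $x_{t+1}$ and the bit $w_{t+h+1}$, which differs from the incoming carry. Its outgoing carry therefore equals $x_{t+1}$. So flipping $x_{t+1}$ changes $g$ exactly on the set $Z$ of assignments to $R$ for which
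\[
x_i\ne x_{i+h}\qquad(t+1<i<a).
\]
The conditions with $i\in J$ hold by construction. Each other condition contains a variable of $R$ that occurs in no other condition. Thus $Z\ne\emptyset$, and $t+1$ is the least index on which $g$ depends. It follows that $g$ determines both $t$ and $Z$.

\emph{Recovering $h$.} For $i\in[m,4m)$, the variable $x_i$ is constant on $Z$ if and only if its partner $x_{i+h}$ lies in $L$, that is, $i<8m-h$. Since $m<8m-h\le4m$, this determines $h$.

\emph{Recovering $w$.} Let $p\in I$. If $p\ge m+h$, then $p-h\in[m,4m)\subseteq R$, and $x_{p-h}=1-w_p$ throughout $Z$. Otherwise $p<a$ and $p+h\in R$, and $x_{p+h}=1-w_p$ throughout $Z$.

\paragraph{Counting.}
For each admissible $(h,b)$ there are $\frac m2\,2^{4m-1}=\frac n{40}\,2^{s(\pi)}$ choices of $(t,w)$, which proves the first inequality. The number of admissible pairs $(h,b)$ is $m+(m-2)+\dots+2\ge m^2/4=n^2/400$. Multiplying the two counts proves the second. \qed

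\end{document}
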